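# Samples or Memory: A Lower Bound for Incremental Autonomous Exploration in MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much an agent must remember in order to explore efficiently without rewards. The DisCo algorithm of Tarbouriech et al. pays twice for the branching factor $\Gamma$ of the dynamics: it stores a transition model, and its sample complexity contains a factor $\Gamma$. We prove that these two costs cannot both be removed. With $n$ incrementally $L$-controllable states, $A$ actions and a small error $\varepsilon$, an agent with $M$ bits of memory, $\Gamma\le M\ll n\Gamma$, needs
$$\widetilde\Omega\Big(\frac{n\Gamma}{M}\cdot\frac{L^3nA}{\varepsilon^2}\Big)$$
steps. This exceeds the known lower bound by the factor $n\Gamma/M$ and can be quadratic in $n$. It holds even if the agent has a generative model and only has to reach, once, a single goal named in advance. We also give an agent that stores a model and needs no factor $\Gamma$ in samples on the same class of MDPs. For constant $A$ and polylogarithmic $L$, exploring in $\widetilde O(n/\varepsilon^2)$ steps therefore takes $\widetilde\Theta(n\Gamma)$ bits.

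## 1 Introduction

An agent that receives no reward can still learn where it can go and how to get there. Many methods do so by growing a set of mastered states and exploring from its boundary [5, 6]. They differ in what they retain, which may be a list of states, some value functions, or a model of the dynamics.

Lim and Auer [1] formalized this process as incremental autonomous exploration (AX). Let $n$ be the number of incrementally $(L+\varepsilon)$-controllable states. We quote leading terms, with $\varepsilon$ an additive error. Tarbouriech, Pirotta, Valko and Lazaric [2] introduced DisCo, which takes $\widetilde O(L^5\Gamma nA/\varepsilon^2)$ steps. Cai, Ma and Du [3] proved the lower bound $\Omega(L^3nA/\varepsilon^2)$. They matched it with $n$ replaced by the number of states at radius $2L$, which can be exponentially larger. Chen, Tirinzoni, Lazaric and Pirotta [4] obtained $\widetilde O(L^3\Gamma nA/\varepsilon^2)$, and removed $\Gamma$ under an identifiability assumption.

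All these algorithms store an empirical model. For one fixed task with a generative model this is unnecessary, since memory of the order of one Q-table gives the optimal sample complexity [7, 8]. One might therefore hope to remove $\Gamma$ from both the samples and the memory of DisCo. We show that this is impossible. Our contributions are:

- We prove that steps times memory must be $\widetilde\Omega(n^2\Gamma AL^3/\varepsilon^2)$. With $\widetilde O(n)$ bits, the full factor $\Gamma$ is necessary. To our knowledge, this is the first lower bound for AX that grows with the branching factor.
- We show that this cost comes from discovery and is unrelated to the size of the output. In our hard MDPs, a good policy for the goal has a description of logarithmic length.
- We analyze a plug-in variant of DisCo that matches the product of steps and memory up to a factor $\widetilde O(AL^2)$.

## 2 Incremental Exploration with Bounded Memory

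### 2.1 Incrementally Controllable States

An MDP has a finite state space $\mathcal S$ of size $S$, a set of $A$ actions, a kernel $p$ and an initial state $s_0$. The action RESET leads from every state to $s_0$. A policy is *restricted on* $\mathcal X$ if it plays RESET outside $\mathcal X$.

Let $V^\star_{\mathcal X}(s\to g)$ be the least expected time in which such a policy reaches $g$ from $s$. This quantity is non-increasing in $\mathcal X$. It is the same for stationary and for history-dependent policies [9].

**Definition 1.** Start from $\mathcal X=\{s_0\}$ and repeatedly add any state $g$ with $V^\star_{\mathcal X}(s_0\to g)\le L$. The final set is the set $\mathcal S_L^\to$ of *incrementally $L$-controllable states*.

This agrees with the definition in [1, 2]; see [4, Lem. 1].

**Definition 2.** The class $\mathfrak M=\mathfrak M(n,\Gamma,A,L,\varepsilon)$ consists of the MDPs with $A$ actions in which every $p(\cdot|s,a)$ is supported on at most $\Gamma$ states, and $\mathcal S_L^\to=\mathcal S_{L+\varepsilon}^\to$ has at most $n$ elements.

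The branching factor of [2] counts only controllable successors, so it is also at most $\Gamma$ on $\mathfrak M$.

### 2.2 Agents and Objective

**Definition 3.** An *$M$-bit agent* holds a string $w_t\in\{0,1\}^M$, with $w_1$ fixed. At step $t$ it chooses a query $(s_t,a_t)$ as a function of $w_t$. It receives an answer $s'_t\sim p(\cdot|s_t,a_t)$ and computes $w_{t+1}$ from $(w_t,s'_t)$. These functions are arbitrary, and may depend on $t$ and on an independent random seed. The agent *reaches* $g$ at step $t$ if $s'_t=g$. It is *online* if $s_1=s_0$ and $s_{t+1}=s'_t$ for all $t$.

The usual AX agents are online, with the current state counted in their memory. Our lower bound applies to all $M$-bit agents.

The weakest objective in [2], called $\mathrm{AX}_L$, asks for policies that reach each state of $\mathcal S_L^\to$ in at most $L+\varepsilon$ expected steps. Suppose that an agent's final memory encodes such policies with probability at least $1/2$. By Markov's inequality, it can then reach any given state of $\mathcal S_L^\to$ with probability at least $3/8$ in $O(L)$ further steps. It therefore suffices to bound the time needed to reach one state.

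Let $\iota=\ln(nAL/\varepsilon)$, and let $C$ be a sufficiently large absolute constant. For the lower bound we assume
$$A\ge6,\qquad L\ge C\iota,\qquad C\iota^3\le\Gamma\le n,\qquad 0<\varepsilon\le\min\{1,L/\sqrt\Gamma\}.\tag{1}$$

## 3 The Hard Environment

The environment contains a table of signs, encoded in small perturbations of the transition probabilities. Reading one row takes about $L^3/\varepsilon^2$ steps. The environment also contains a large tree of similar-looking states, each carrying a short pattern. A child of a controllable node becomes controllable when some row of the table matches its pattern. To follow the controllable branch, the agent must solve a long sequence of searches in the table.

**Parameters.** Choose powers of two
$$\lambda\in[40\iota,80\iota),\qquad P\in\Big(\frac n{16},\frac n8\Big],\qquad d=2^m\in\Big(\frac{\Gamma}{32\lambda^2},\frac{\Gamma}{16\lambda^2}\Big].$$
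There are $R=P(A-1)$ rows and $D=\lfloor n/(64\lambda^3)\rfloor$ stages. Set
$$\ell=\frac L{13},\qquad \eta=\frac{4\varepsilon}{\ell},\qquad \alpha=\ell+\log_2P+m+2,$$
$$\tau_1=\frac{2\alpha}{1+\eta}-1,\qquad \tau_2=\frac{2\alpha}{1+\eta/2}-1,\qquad W=L-4\ell-\tau_1 .$$

**Data.** Let $\langle i\rangle$ be the $\lambda$-bit code of $i$. A *name* is a binary string $\langle i\rangle\kappa y$ with $i\in[D]$, $|\kappa|=\lambda$ and $1\le|y|\le\lambda$. An instance is specified by:

- a *table* $\theta\in\{\pm1\}^{[R]\times[\lambda]\times\{0,1\}^m}$;
- *keys* $\kappa_1,\dots,\kappa_D\in\{0,1\}^\lambda$, together with $\kappa_0=0^\lambda$;
- for each name $\nu$, a *pattern* $(z_j,\sigma_j)_{j\in[\lambda]}$ of addresses $z_j\in\{0,1\}^m$ and signs $\sigma_j\in\{\pm1\}$.

The *true names* of stage $i$ are the $\lambda$ names $\langle i\rangle\kappa_{i-1}y$ with $y$ a prefix of $\kappa_i$. Flipping the last bit of a true name gives a *false name*. Define
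$$\mathrm{score}(\nu,\rho)=\frac1\lambda\sum_j\sigma_j\,\theta(\rho,j,z_j),\qquad \mu_{\rho,j}(x)=\eta\sum_{z}\theta(\rho,j,z)(-1)^{x\cdot z}.$$
The data are *valid* if the following three conditions hold:

- $|\mu_{\rho,j}(x)|\le1$ for all $\rho,j,x$;
- every true name has score $1$ with some row;
- every false name has score at most $1/2$ with every row.

**Transitions.** We use the actions $0$, $1$, $\mathsf{up}$, $\mathsf{link}_0$, $\mathsf{link}_1$ and RESET. Every action left unspecified acts as RESET. An *edge of length $r$* moves to its target with probability $1/r$ and otherwise stays in place. To *type* a string is to play its bits in order.

1. **Hub.** At $s_0$, action $0$ is an edge of length $W$ to a state $h$.

2. **Butterflies.** Butterfly $j\in[\lambda]$ has the states $(j,k,x,\sigma)$ with $0\le k\le m$, $x\in\{0,1\}^m$ and $\sigma=\pm1$. For $k<m$, action $c\in\{0,1\}$ multiplies $\sigma$ by $(-1)^{cx_{k+1}}$, then replaces $x_{k+1}$ by $c$ and increments $k$. Thus typing $z$ leads from the *entry* $(j,0,x,\sigma)$ to the *exit* $(j,m,z,\sigma(-1)^{x\cdot z})$. For a name $\nu$, write $o_j(\nu)=(j,m,z_j,\sigma_j)$.

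3. **Rows.** At $h$, $\mathsf{link}_0$ leads to the root of a complete binary tree with $P$ leaves, traversed deterministically by $0$ and $1$. The $R$ rows are the pairs (leaf, action other than RESET). Playing row $\rho$ stays at the leaf with probability $1-1/\ell$. It moves to the entry $(j,0,x,\sigma)$ with probability
$$\frac{1+\sigma\bar\mu_{\rho,j}(x)}{2\lambda d\,\ell},$$
where $\bar\mu$ is $\mu$ clipped to $[-1,1]$.

4. **Service tree.** At $h$, $\mathsf{link}_1$ is an edge of length $3\ell$ to the root of a deterministic complete binary tree whose leaves are the $2\lambda d$ entries.

5. **Twin trees.** Let $o$ be the hub or an exit. For each string $u$ with $1\le|u|\le3\lambda$, the node $(o,u)$ consists of two states, its first and second *twins*.
   - Action $c\in\{0,1\}$ leads from $o$ to a uniformly random twin of $(o,c)$. If $|u|<3\lambda$, it leads from either twin of $(o,u)$ to a uniformly random twin of $(o,uc)$. We call these moves *descents*.
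   - Action $\mathsf{up}$ leads from a first twin to the second twin, and from a second twin to the first twin of the parent. From exits, and from second twins at depth one, it leads to $h$.

6. **Cards.** Each name $\nu$ has a *card*, made of states $[\nu,1],\dots,[\nu,\lambda]$. At $[\nu,j]$, action $0$ leads to $[\nu,j+1]$ if $j<\lambda$. Action $1$ is an edge of length $3\ell$ to the first twin of $(o_j(\nu),\nu)$. If $uc$ is a name, $\mathsf{link}_c$ leads from either twin of $(h,u)$ to $[uc,1]$.

7. **Gates.** At either twin of $(o_j(\nu),\nu)$, $\mathsf{link}_0$ is an edge of length $4\ell-|\nu|$ to the first twin of $(h,\nu)$.

8. **Stages.** At $h$, $\mathsf{up}$ leads to the first twin of $(h,\langle1\rangle\kappa_0)$. For each name $\langle i\rangle\kappa y$ with $|y|=\lambda$, $\mathsf{link}_0$ leads from either twin of $(h,\langle i\rangle\kappa y)$ to the first twin of $(h,\langle i+1\rangle y)$. Finally, $\mathsf{link}_0$ leads from either twin of $(h,\langle D+1\rangle\kappa_D)$ to the goal $g^\star$.

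Given the table and the patterns, only the edge into $g^\star$ depends on the keys.

**Lemma 1.** *For valid data, the MDP belongs to $\mathfrak M$, it has $\ln S=O(\iota)$, and $g^\star\in\mathcal S_L^\to$.*

The proof is in App. B. A restricted policy that descends into a new node lands on the wrong twin half of the time, and must then pay $W$ again. A gate avoids this risk. It is fast enough for true names and too slow for false ones.

## 4 Sample Complexity with Bounded Memory

**Theorem 1.** *Assume (1), and let $\Gamma\le M\le n\Gamma/(C\iota^3)$. There are a state space with $\ln S\le C\iota$ and a state $g^\star$ with the following property. For every $M$-bit agent, some MDP in $\mathfrak M$ on this state space has $g^\star\in\mathcal S_L^\to$, and yet with probability at least $3/4$ the agent does not reach $g^\star$ within*
$$\frac1{C\iota^7}\cdot\frac{n\Gamma}{M}\cdot\frac{L^3nA}{\varepsilon^2}$$
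*steps.*

By Sect. 2.2, a bound of the same order holds for $\mathrm{AX}_L$, and hence for the stronger objectives of [2, 4]. A good policy for $g^\star$ goes to the hub, types $\langle D+1\rangle\kappa_D$ and plays $\mathsf{link}_0$. It is described by $O(\iota)$ bits.

### 4.1 Proof Sketch of Theorem 1

The complete proof is in App. C. We draw the data at random and plant one matching row for each true name.

**The searches cannot be batched.** The relevant patterns of stage $i$ are stored under the key $\kappa_{i-1}$, among $2^\lambda$ alternatives. When the agent first finds this key, its memory was formed without seeing those patterns.

**Each stage is expensive.** We hide each planted row in a random block of about $M/d$ rows. We then reveal to the agent the entire table outside the blocks, and a weak sample from each row inside them. Even together with its memory, this says little about a random entry of a block. The planted patterns therefore look uniform until the agent spends about $L^3/\varepsilon^2$ steps on some row in a block. To hit such a row, it must do this on about $Rd/M$ rows.

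**Summing over stages.** Up to logarithms, there are $n$ stages, $R$ equals $nA$, and $d$ equals $\Gamma$. This gives the bound.

### 4.2 Comparison with Earlier Work

The lower bound of [3] allows unlimited memory and is linear in $n$. At $M=n$, Theorem 1 gives $\widetilde\Omega(L^3\Gamma nA/\varepsilon^2)$, which is the leading term of the upper bound in [4]. For constant $A$ and $\Gamma=n$, an agent with the memory of one Q-table on the controllable states needs $\widetilde\Omega(L^3n^2/\varepsilon^2)$ steps. The theorem does not say that $\Gamma$ is needed in the sample complexity of agents that store the whole model.

Memory–sample lower bounds are known for passive problems such as parity learning [10] and correlation detection [11]. Here the agent chooses its queries. Richens et al. [12] show that a model can be extracted from an agent that is competent on a rich family of composite goals. Our bound involves one goal, whose policy carries almost no information.

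The proof borrows several ideas. Cutting a run into segments connected only by memory goes back to Borodin and Cook [13]. That method normally needs a long output; see [14] for a discussion. We replace the output by a chain of unpredictable challenges, as in the analysis of scrypt [15]. Hiding a random block that the algorithm probably does not read is in the spirit of Yao's argument for algorithms with advice [16]. Slow self-loops are the standard source of the cubic horizon factor [17]. That a random transition can block incremental control is illustrated in [2, Fig. 1].

The new steps are to make the controllable set itself generate the chain of searches, and to carry out the block argument with noisy access to the table.

### 4.3 Discovery with a Stored Model

We now check that the extra factor is caused by the memory limit. Fix $\delta\in(0,1)$ and set
$$\phi=\big\lceil C(L^4/\varepsilon^2+L^2\Gamma)\ln(2SA/\delta)\big\rceil.$$
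The following online agent starts with $\mathcal K=\{s_0\}$.

1. When a state $g$ enters $\mathcal K$, record $\phi$ fresh transitions for each action at $g$. Return to $g$ with the policy $\pi_g$, or with RESET if $g=s_0$. Store the empirical distributions $\widehat p(\cdot|g,a)$ and never update them.
2. For $g\notin\mathcal K$, let $\widehat V_{\mathcal K}(s_0\to g)$ be the optimal restricted value under $\widehat p$.
3. If some such value is at most $L+\varepsilon/2$, let $\pi_g$ be an optimal restricted policy for that $g$ under $\widehat p$. Add $g$ to $\mathcal K$ and go to step 1. Otherwise stop.

**Theorem 2.** *Let $L\ge1$ and $\varepsilon\le\min\{1,L/\sqrt\Gamma\}$. On every MDP in $\mathfrak M$, with probability at least $1-\delta$, this agent visits every state of $\mathcal S_L^\to$ and stops with $\mathcal K=\mathcal S_L^\to$. It uses $\widetilde O(L^5nA/\varepsilon^2)$ steps and $\widetilde O(n\Gamma A)$ bits. Here $\widetilde O$ hides powers of $\ln(SAL/(\varepsilon\delta))$.*

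The proof is in App. D. The idea of concentrating only a fixed family of value functions appears in [4, Thm. 2]. That result has a better dependence on $L$, but assumes a gap at every layer of the construction of $\mathcal S_L^\to$.

Take $A$ constant and $L$ polylogarithmic, subject to (1). Then $\widetilde O(n\Gamma)$ bits suffice for $\widetilde O(n/\varepsilon^2)$ steps. With $n\Gamma/k$ bits, for $C\iota^3\le k\le n$, one needs $\widetilde\Omega(kn/\varepsilon^2)$ steps.

In this regime, the condition $\varepsilon\le L/\sqrt\Gamma$ is also necessary up to logarithms. Indeed, the agent never stores more than $\phi$ successors per state-action pair, provided navigation needs no more samples than estimation does. We do not use this last observation.

## 5 Conclusion and Extensions

**Connection to archive-based methods.** Methods such as Go-Explore [6] keep an archive of the states they can return to. By Theorem 1, a few statistics per controllable state are not enough for the best sample complexity in noisy environments with many successors. A newly discovered state can raise a question about old transitions that the agent could not have anticipated.

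**Future work.** Three questions remain open. **1)** We have not shown that the rate of Theorem 1 is attainable at intermediate $M$, where the true cost may be larger. **2)** The products of steps and memory in Theorems 1 and 2 differ by $\widetilde O(AL^2)$. **3)** We do not treat errors $\varepsilon$ of order $L$.

## References

[1] S. H. Lim, P. Auer. Autonomous exploration for navigating in MDPs. COLT, 2012.

[2] J. Tarbouriech, M. Pirotta, M. Valko, A. Lazaric. Improved sample complexity for incremental autonomous exploration in MDPs. NeurIPS, 2020.

[3] H. Cai, T. Ma, S. Du. Near-optimal algorithms for autonomous exploration and multi-goal stochastic shortest path. ICML, 2022.

[4] L. Chen, A. Tirinzoni, A. Lazaric, M. Pirotta. Layered state discovery for incremental autonomous exploration. ICML, 2023.

[5] C. Florensa, D. Held, X. Geng, P. Abbeel. Automatic goal generation for reinforcement learning agents. ICML, 2018.

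[6] A. Ecoffet, J. Huizinga, J. Lehman, K. Stanley, J. Clune. First return, then explore. Nature, 2021.

[7] A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. NeurIPS, 2018.

[8] Z. Chen, C. Lu, Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

[9] D. Bertsekas, J. Tsitsiklis. An analysis of stochastic shortest path problems. Math. Oper. Res., 1991.

[10] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.

[11] Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. COLT, 2018.

[12] J. Richens, D. Abel, A. Bellot, T. Everitt. General agents contain world models. ICML, 2025.

[13] A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. SIAM J. Comput., 1982.

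[14] Z. Hao, Z. Huang, Q. Liu. On the need for (quantum) memory with short outputs. arXiv:2602.23763, 2026.

[15] J. Alwen, B. Chen, K. Pietrzak, L. Reyzin, S. Tessaro. Scrypt is maximally memory-hard. EUROCRYPT, 2017.

[16] A. Yao. Coherent functions and program checkers. STOC, 1990.

[17] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

[18] F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. J. Combin. Theory A, 1986.

# Appendix

## A Useful Results

Write $p_{s,a}\Phi=\sum_{s'}p(s'|s,a)\Phi(s')$. Entropy and information are measured in nats. Both lemmas below are standard.

**Lemma 2.** *Let $\Phi:\mathcal S\to[0,\infty)$ satisfy $\Phi(g)=0$, and let $\gamma>0$.*

*(a) If $\Phi(s)\le\gamma+p_{s,a}\Phi$ for all $s\ne g$ and all actions allowed to policies restricted on $\mathcal X$, then $V^\star_{\mathcal X}(s\to g)\ge\Phi(s)/\gamma$.*

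*(b) If $\Phi(s)\ge\gamma+p_{s,\pi(s)}\Phi$ for all $s\ne g$, then $\pi$ reaches $g$ from $s$ in at most $\Phi(s)/\gamma$ expected steps.*

*Proof.* Let $X_t$ be the state after $t$ steps, and let $\tau$ be the hitting time of $g$. In (a), summing the inequality gives $\Phi(s)\le\gamma\,\mathbb E[\tau\wedge t]+\mathbb E\,\Phi(X_{\tau\wedge t})$. The last term tends to zero whenever $\mathbb E\tau<\infty$. In (b), summing gives $\Phi(s)\ge\gamma\,\mathbb E[\tau\wedge t]$. Let $t\to\infty$ in both cases. ∎

**Lemma 3** (Shearer's inequality [18]). *Let $X$ be a vector of random signs. Let $J$ be a random set of coordinates, independent of $(X,Y)$, that contains each coordinate with probability $\gamma$. Then $H(X_J|Y,J)\ge\gamma H(X|Y)$.*

*Proof.* For a fixed $J$, the chain rule gives $H(X_J|Y)\ge\sum_{k\in J}H(X_k|X_{<k},Y)$. Average over $J$. ∎

## B Proof of Lemma 1

For $C$ large, (1) implies
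$$1\le D<2^\lambda-1,\qquad d\ge1000,\qquad \ell\ge20\lambda,\qquad \eta\le\tfrac12,\qquad \eta^2d\le169/\lambda^2 .\tag{2}$$
Moreover, $\log_2P+m+2$ and $\log_2(2\lambda d)+m$ are both at most $\lambda$. Hence $\ell\le\alpha\le1.05\ell$. With $F=4\ell+\tau_2$, we obtain
$$\tau_2-\tau_1=\frac{\alpha\eta}{(1+\eta)(1+\eta/2)}\ge2\varepsilon,\qquad 0\le\tau_1\le\tau_2\le2.1\ell,\qquad F\le W.\tag{3}$$

Suppose that row $\rho$ leads into butterfly $j$. The address $x$ of the entry is then uniform. By orthogonality of characters, $\sigma(-1)^{x\cdot z}$ has mean $\eta\,\theta(\rho,j,z)$. The index $j$ is also uniform. So for any name $\nu$, when the agent leaves a leaf through row $\rho$,
$$\mathbb P\big(\text{typing }z_j\text{ leads to }o_j(\nu)\big)=\frac{1+\eta\,\mathrm{score}(\nu,\rho)}2.\tag{4}$$

### B.1 The Candidate Set

Let $\mathcal K^\star$ consist of:

- $s_0$, $h$, $g^\star$, the row tree, the service tree and the butterflies;
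- both twins of $(h,u)$, for every nonempty prefix $u$ of some $\langle i\rangle\kappa_{i-1}\kappa_i$ with $i\le D$, or of $\langle D+1\rangle\kappa_D$;
- for each true or false name $\nu$, its card, and both twins of $(o_j(\nu),u)$ for all $j$ and all nonempty prefixes $u$ of $\nu$.

The first group has at most $3+2P+2\lambda d(m+2)\le3+3n/8$ states. The other two have at most
$$6\lambda(D+1)+2\lambda D(\lambda+6\lambda^2)\le26\lambda^3D\le n/2$$
states in total. Thus $|\mathcal K^\star|\le n$.

Each transition has at most $2\lambda d+1\le\Gamma$ successors. The state space has size $2^{O(\lambda)}$. It remains to show that $\mathcal K^\star\subseteq\mathcal S_L^\to$ and $\mathcal S_{L+\varepsilon}^\to\subseteq\mathcal K^\star$.

### B.2 Every State of $\mathcal K^\star$ Is Controllable

We add states as in Definition 1. The hub is reached in $W$ expected steps. The *cost* of a later state is the expected time to reach it from $h$ through states already added. A cost of at most $L-W=4\ell+\tau_1$ suffices.

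Add the row tree level by level, at cost at most $\lambda$. Then add the service tree and the butterflies level by level, at cost at most $3\ell+\lambda$. Every butterfly state is covered, since $(j,k,x,\sigma)$ is reachable from the entry with sign $\sigma$ whose address is $x$ with its first $k$ bits set to zero.

We use two observations.

- Once the first twin of $(o,u)$ is reached, repeating $\mathsf{up}$ adds both twins of every prefix of $u$, at an extra cost of at most $6\lambda$. Call this *climbing*.
- Once these twins are added, typing $u$ from $o$ stays among added states.

Playing $\mathsf{up}$ at $h$ and climbing adds the prefixes of $\langle1\rangle\kappa_0$ in the hub tree.

Now let $\nu=uc$ be a true name, and suppose that all prefixes of $u$ have been added in the hub tree. For each $\nu'\in\{u0,u1\}$, the card of $\nu'$ is added at cost at most $4\lambda$. Taking its slow edges and climbing adds the prefixes of $\nu'$ below each $o_j(\nu')$, at cost at most $3\ell+10\lambda\le4\ell$.

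Next choose $\rho$ with $\mathrm{score}(\nu,\rho)=1$, and repeat the following attempt. Go from $h$ to the leaf of $\rho$, and play $\rho$ until entering some butterfly $j$. Type $z_j$. If the exit is not $o_j(\nu)$, play $\mathsf{up}$.

An attempt has mean length $\alpha$ when the final $\mathsf{up}$ is counted. By (4), it succeeds with probability $(1+\eta)/2$. By Wald's identity, some $o_j(\nu)$ is reached in $\tau_1$ expected steps. Typing $\nu$ and taking the gate costs another $4\ell$. This adds the first twin of $(h,\nu)$. The second twin then costs at most $3\lambda+1$: type $\nu$ from $h$, and play $\mathsf{up}$ if necessary.

At the end of stage $i$, the stage link followed by climbing adds the prefixes of $\langle i+1\rangle\kappa_i$, at cost at most $9\lambda+1$. After stage $D$, the goal $g^\star$ costs $2\lambda+1$. By induction, $\mathcal K^\star\subseteq\mathcal S_L^\to$.

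### B.3 No Other State Is Controllable

A name that is a proper prefix of a true or false name is itself true. Inspecting the transitions therefore shows that only two kinds of move leave $\mathcal K^\star$:

- descents into a node whose twins are both outside $\mathcal K^\star$;
- gates of false names.

Fix $g\notin\mathcal K^\star$. We apply Lemma 2(a) with $\gamma=1$ and $\mathcal X=\mathcal K^\star$. For an edge of length $r$ from $s$ to $s'$, its hypothesis reads $\Phi(s)\le r+\Phi(s')$.

Set $\Phi(g)=0$ and $\Phi(s_0)=W+F$. Set $\Phi=W+F+1$ on the other states outside $\mathcal K^\star$. In both cases below, the following properties hold:

- $\Phi(h)=F$;
- $\Phi\le W+F+1$ everywhere;
- $\Phi\le F+1$ at the states of $\mathcal K^\star$ where a descent starts.

The first two verify the edge out of $s_0$ and every RESET. The third verifies the descents that leave $\mathcal K^\star$. Indeed, at most one of the two twins is $g$, so the next value of $\Phi$ has mean at least $(W+F+1)/2\ge F$.

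*Case 1: $g$ is not the first twin of $(h,\nu)$ for any false name $\nu$.* Set $\Phi=F$ on $\mathcal K^\star\setminus\{s_0\}$. None of the remaining moves decreases $\Phi$.

*Case 2: $g$ is the first twin of $(h,\nu)$ for a false name $\nu$.* Call the exits $o_j(\nu)$ *marked*. On $\mathcal K^\star\setminus\{s_0\}$, define $\Phi$ as follows.

| State | $\Phi$ |
|---|---|
| Row-tree node at distance $k$ from $h$ | $F-k$ |
| Internal node of the service tree | $4\ell$ |
| Butterfly state at level $k$ that can reach the marked exit within its butterfly | $m-k+4\ell$ |
| Any other butterfly state at level $k$ | $m-k+F+1$ |
| Twin of $(o,u)$ with $o$ marked | $4\ell-\min\{\lvert u\rvert,\lvert\nu\rvert\}$ |
| Any other state | $F$ |

We check the remaining moves.

- Deterministic moves, and descents within $\mathcal K^\star$, decrease $\Phi$ by at most $1$.
- An edge of length $3\ell$ starts at value $F$ and ends at a value of at least $4\ell-3\lambda$. The decrease is at most $\tau_2+3\lambda\le3\ell$.
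- A gate of $\nu$ starts at value $4\ell-|\nu|$, which equals its length. Every other gate starts at a value of at most $F$ and ends at a value of at least $F$.
- For a row, we need $\Phi(\text{leaf})\le\ell+\mathbb E\,\Phi(\text{entry})$. By (4) and validity, the marked exit is reachable from the entry with probability $q\le(1+\eta/2)/2$. Hence $q(\tau_2+1)\le\alpha$, and
$$\ell+\mathbb E\,\Phi(\text{entry})=\ell+m+F+1-q(\tau_2+1)\ge F-\log_2P-1=\Phi(\text{leaf}).$$

In both cases, Lemma 2 and (3) give
$$V^\star_{\mathcal K^\star}(s_0\to g)\ge W+F=L+\tau_2-\tau_1>L+\varepsilon .$$
By monotonicity, the process of Definition 1 at radius $L+\varepsilon$ never leaves $\mathcal K^\star$. ∎

## C Proof of Theorem 1

### C.1 Random Data

Draw the table, the keys and all patterns independently and uniformly. For each stage $i$, independently draw a uniform tuple of $\lambda$ distinct rows $\rho_{i,1},\dots,\rho_{i,\lambda}$. To *plant* stage $i$ is to overwrite, for each $l$, the signs of its $l$-th true name by $\sigma_j=\theta(\rho_{i,l},j,z_j)$. Let $\mathcal M$ be the MDP in which all stages are planted.

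The signs of false names remain independent and uniform. By Hoeffding's inequality, a given score of a false name exceeds $1/2$ with probability at most $e^{-\lambda/8}$. By Hoeffding's inequality and (2),
$$\mathbb P(|\mu_{\rho,j}(x)|>1)\le2e^{-\lambda^2/338}\le2e^{-\lambda/8}.$$
There are at most $n^2A\le e^{2\iota}$ events of each kind. So the data are valid with probability at least $1-3e^{-3\iota}\ge0.99$.

For a row $\rho$, let $p^0_\rho$ be its transition law with $\bar\mu$ replaced by $0$. Parseval's identity gives, for every table,
$$\mathrm{KL}(p_\rho\|p^0_\rho)\le\chi^2(p_\rho\|p^0_\rho)=\frac1{\ell\lambda d}\sum_{j,x}\bar\mu_{\rho,j}(x)^2\le\frac{\eta^2d}{\ell}.\tag{5}$$

### C.2 The Cost of One Stage

Set
$$b=\Big\lceil\frac{1000M}d\Big\rceil,\qquad N=\Big\lceil\frac{\ell}{1000\lambda\eta^2}\Big\rceil,\qquad \Delta=\Big\lfloor\frac{NR}{25\lambda b}\Big\rfloor,\qquad T=\frac{D\Delta}2 .$$
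Since $M\ge\Gamma\ge d$, we have $b=O(\lambda^2M/\Gamma)$. The upper bound on $M$ then gives $25\lambda b\le R$. It follows that $\Delta\ge1$ and $\Delta\ge NR/(50\lambda b)$. Also $N\le L^3/\varepsilon^2$, so $T+\Delta\le e^{3\iota}$.

A query *touches stage* $i\in[D+1]$ if its state is a twin or a card state whose string begins with $\langle i\rangle\kappa_{i-1}$. Let $T_i$ be the first step whose query touches some stage $i'\ge i$. Then $T_1\le\dots\le T_{D+1}$, and the agent cannot reach $g^\star$ before step $T_{D+1}$.

**Lemma 4.** *For each $i\in[D]$, the event $E_i=\{T_{i+1}\le T,\ T_{i+1}-T_i<\Delta\}$ has probability at most $1/10$ in $\mathcal M$.*

*Proof.* Fix the agent's seed.

**Two experiments.** Let $\mathcal M_k$ be the MDP in which only stages $1,\dots,k$ are planted and the edge into $g^\star$ is replaced by RESET. The pattern of a name affects only its card and its gates. Hence $\mathcal M_k$ and $\mathcal M$ differ only on queries that touch a stage larger than $k$. In particular, $E_i$ has the same probability in $\mathcal M$ and in $\mathcal M_i$.

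Call $\mathcal M_i$ the *planted* experiment and $\mathcal M_{i-1}$ the *null* experiment. They differ only in the patterns $Q$ of the true names of stage $i$. Couple them so that the runs agree until the query of step $T_i$ is made. This part of the run depends neither on $Q$ nor on the rows $\rho_{i,l}$. If $T_i\le T$, the *window* consists of the steps $T_i,\dots,T_i+\Delta-1$.

Generate the rows of stage $i$ in two steps. First draw disjoint blocks $B_1,\dots,B_\lambda$ of $b$ rows each, uniformly. Then draw $\rho_{i,l}$ uniformly from $B_l$. Let $B$ be the union of the blocks. Let $X$ list the $\lambda^2bd$ entries of $\theta$ in these rows, block by block.

During the window, answer the queries to each row of $B$ from a separate list of fresh independent samples. Generate all other answers from fresh uniform variables. This does not change the law of either run. A row is *opened* when it is queried for the $N$-th time in the window.

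**Side information.** Let $Y=(Y_0,Y_1,Y_2,Y_3)$, where:

- $Y_0$ contains the blocks, the keys, the table outside $B$, the rows chosen for earlier stages, and the fresh uniform variables. It also contains the patterns, before planting, of all names other than the true names of stage $i$.
- $Y_1$ contains the first $N-1$ samples in the list of each row of $B$.
- $Y_2$ contains the signs planted in earlier stages from rows of $B$.
- $Y_3$ equals $(T_i,w_{T_i})$ if $T_i\le T$, and a blank symbol otherwise.

The vector $X$ is uniform and independent of $Y_0$. By (5),
$$I(X;Y_1|Y_0)\le\lambda b(N-1)\eta^2d/\ell\le bd/1000 .$$
The number of signs in $Y_2$ is determined by $Y_0$, and its mean is at most $D\lambda^2\cdot\lambda b/R\le b$. So $H(Y_2|Y_0)\le b\le bd/1000$. Finally, $Y_3$ takes at most $e^{3\iota}2^M\le e^M$ values, so $H(Y_3)\le M\le bd/1000$. Therefore
$$I(X;Y)\le3bd/1000.\tag{6}$$

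**The planted patterns look uniform.** The variable $Y$ has the same law in both experiments. Let $J$ be the set of $\lambda^2$ coordinates of $X$ selected by the rows $\rho_{i,l}$ and the addresses in $Q$. It is independent of $(X,Y)$, and it contains each coordinate with probability $1/(bd)$.

In the planted experiment, the signs in $Q$ equal $X_J$. In the null experiment, they are uniform and independent of $(Y,J)$. By data processing, Lemma 3 and (6), the KL divergence of the planted law of $(Y,Q)$ from its null law is at most
$$\lambda^2\ln2-H(X_J|Y,J)\le\frac{H(X)-H(X|Y)}{bd}\le\frac3{1000}.$$
By Pinsker's inequality, the two laws are within $1/25$ in total variation.

**Replaying the window.** Let $E'$ be the event that $T_i\le T$ and that, during the window, the agent opens a row of $B$ or touches a stage larger than $i$. Then $E_i\subseteq E'$.

The pair $(Y,Q)$ determines all patterns, and hence the whole kernel except the rows of $B$. Starting from $Y_3$, we can therefore replay the window until the first time a row of $B$ is opened. This decides whether $E'$ occurs, by the same rule in both experiments. Thus
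$$\mathbb P_{\rm planted}(E_i)\le\mathbb P_{\rm null}(E')+1/25 .$$

**The null experiment.** Here $B$ is independent of the keys and the run. At most $\Delta/N$ rows are opened. One of them lies in $B$ with probability at most $(\Delta/N)(\lambda b/R)\le1/25$.

Moreover, the kernel of $\mathcal M_{i-1}$ is independent of $\kappa_i,\dots,\kappa_D$, and so is the sequence of queries. Each query therefore touches a stage larger than $i$ with probability at most $2^{-\lambda}$. The window ends by step $T+\Delta$, and $(T+\Delta)2^{-\lambda}\le1/50$.

Adding the three terms gives $1/25+1/25+1/50=1/10$. ∎

### C.3 Combining the Stages

If $T_{D+1}\le T$, then at most $D/2$ of the differences $T_{i+1}-T_i$ are at least $\Delta$. So at least $D/2$ of the events $E_i$ occur. By Lemma 4 and Markov's inequality, this has probability at most $1/5$.

The data are valid with probability at least $0.99$. Hence, for some valid data, the agent reaches $g^\star$ by step $T$ with probability at most $0.2/0.99<1/4$. By Lemma 1, this MDP lies in $\mathfrak M$ and has $g^\star\in\mathcal S_L^\to$. Finally,
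$$T\ge\frac{DNR}{100\lambda b}=\Omega\Big(\frac n{\lambda^3}\cdot\frac{L^3}{\lambda\varepsilon^2}\cdot nA\cdot\frac{\Gamma}{\lambda^3M}\Big)=\Omega\Big(\frac1{\iota^7}\cdot\frac{n\Gamma}M\cdot\frac{L^3nA}{\varepsilon^2}\Big).\qquad∎$$

## D Proof of Theorem 2

Draw the $\phi$ recorded samples of every state-action pair in advance. This defines $\widehat p$ everywhere.

**A fixed family of functions.** List $\mathcal S_L^\to$ as $s_0,g_1,g_2,\dots$ in an order allowed by Definition 1. Let $\mathcal X_k$ be the set of states preceding $g_k$, and put $\Phi_{g_k}=V^\star_{\mathcal X_k}(\cdot\to g_k)$.

For $g\notin\mathcal S_L^\to$, put $U_g=V^\star_{\mathcal S_L^\to}(\cdot\to g)$. Since $\mathcal S_L^\to=\mathcal S_{L+\varepsilon}^\to$, we have $U_g(s_0)>L+\varepsilon$. If $U_g(s_0)=\infty$, then no path of positive probability leads to $g$ through $\mathcal S_L^\to$. The same is true under $\widehat p$, so we may ignore $g$. Otherwise put $\Phi_g=(L+\varepsilon)U_g/U_g(s_0)$.

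Because of RESET, all these functions take values in $[0,3L]$. There are at most $S$ of them, and they do not depend on the samples.

**High-probability event.** Let $\xi=\varepsilon/(8L)$. Apply Hoeffding's inequality to these functions, and to the at most $2^\Gamma$ sign vectors on each support. With probability at least $1-\delta/2$, for all $s,a,g$,
$$|(\widehat p_{s,a}-p_{s,a})\Phi_g|\le\xi,\qquad\|\widehat p_{s,a}-p_{s,a}\|_1\le\frac1{6L}.$$
Assume that this event holds.

**No wrong state is added.** Suppose $\mathcal K\subseteq\mathcal S_L^\to$ and $g\notin\mathcal S_L^\to$. The Bellman equation gives $\Phi_g(s)\le1+p_{s,a}\Phi_g$ for all $s\ne g$ and all allowed actions. Lemma 2(a), applied to $\widehat p$ with $\gamma=1+\xi$, gives
$$\widehat V_{\mathcal K}(s_0\to g)\ge\frac{L+\varepsilon}{1+\xi}>L+\frac\varepsilon2 .$$

**No state is missed.** Let $g_k$ be the first listed state outside $\mathcal K$. Then $\mathcal X_k\subseteq\mathcal K$. Apply Lemma 2(b) to $\widehat p$, with the true optimal policy restricted on $\mathcal X_k$ and with $\gamma=1-\xi$. This gives
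$$\widehat V_{\mathcal K}(s_0\to g_k)\le\frac L{1-\xi}\le L+\frac\varepsilon2 .$$
So the agent stops exactly when $\mathcal K=\mathcal S_L^\to$.

**Steps and memory.** When $g$ is selected, the function $\Psi=\widehat V_{\mathcal K}(\cdot\to g)$ is at most $3L$. For $s\neq g$,
$$\Psi(s)=1+\widehat p_{s,\pi_g(s)}\Psi\ge\tfrac12+p_{s,\pi_g(s)}\Psi .$$
By Lemma 2(b), $\pi_g$ reaches $g$ from any state in at most $6L$ expected steps in the true MDP. Each stretch of $\lceil12L\rceil$ steps therefore ends a trip with probability at least $1/2$.

There are at most $nA\phi$ trips. With probability at least $1-\delta/2$, each lasts $O(L\ln(nA\phi/\delta))$ steps. Since $\Gamma\le L^2/\varepsilon^2$, the total is $\widetilde O(L^5nA/\varepsilon^2)$.

The agent retains the set $\mathcal K$, at most $nA\Gamma$ pairs (successor, count), one policy and a few counters. This takes $\widetilde O(n\Gamma A)$ bits. ∎
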